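# TD(λ) is Nearly Minimax Optimal in Nearly Markov Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrapping reduces variance by relying on the Markov property, and it is biased when the agent's states lack that property. We determine the best possible tradeoff for tabular policy evaluation from one trajectory of length $n$. We measure the violation by the mutual information between past and future given the present state. When this information has an average budget $I$ of order $1/n$, so that bias and variance compete, we compute the exact local asymptotic minimax risk over all estimators. TD($\lambda$) with $\lambda=\exp(-1/(4nI))$ is within 10% of this risk for every chain, reward and discount factor, and an average of TD($\lambda$) estimates over $\lambda$ attains it. Every other mixture of $k$-step returns can be arbitrarily worse than Monte Carlo. When the policy is known, TD($\lambda$) with an estimated advantage function as control variate is optimal in the same sense.

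## 1 Introduction

How much should a value estimator bootstrap? Monte Carlo (MC) estimation does not need Markov states, but its variance can be large. One-step temporal difference (TD) learning pools data across trajectories, but it converges to the wrong values when states are aggregated or partially observed (Singh et al., 1994). TD($\lambda$) interpolates between the two (Sutton, 1988), and its traces are a standard remedy for non-Markov tasks (Sutton & Barto, 2018). Its geometric weights, however, are usually justified by computational convenience.

Existing theory mostly compares particular estimators in exactly Markov environments. Most recently, Pan & Schölkopf (2026) showed that phased multi-step TD has asymptotic variance at most that of MC, and that advantage-based control variates tighten this bound. They asked what happens under Markovian sampling, and whether other control variates would help. Behind these questions is a more basic one: what is the best tradeoff that *any* estimator can achieve, and do TD methods achieve it?

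We answer this in the large-sample limit. We show that:

- The minimax risk has a closed form that runs from the variance of TD(0) to that of MC as the environment becomes less Markov. Averaged TD($\lambda$) estimates attain it (Theorem 2).
- A single $\lambda$, determined by the sample size and the information budget alone, is optimal up to a factor of $1.1$. This also holds for the online algorithm with iterate averaging (Theorem 3).
- Among mixtures of $k$-step returns, only $\lambda$-returns are never worse than MC (Theorem 4).
- An unknown budget costs at most a constant times a logarithmic factor (Theorem 5).
- For a known policy, the advantage function is the only control variate needed to reach the minimax risk (Theorem 6).

The reason is that variance, bias and information all decompose over the same orthogonal components, one for each lag into the past. TD($\lambda$) multiplies the component at lag $j$ by exactly $\lambda^j$.

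## 2 Background

States, actions and rewards take finitely many values, and $\gamma\in(0,1)$. Write $x_t=(s_t,a_t,r_t,s_{t+1})$ for a transition. Fix a reference Markov decision process and a policy $\pi$ whose state chain is irreducible. Let $P$ be the stationary law of $(x_t)_{t\in\mathbb Z}$, let $p(x\mid s)$ be its kernel, and let $\mathcal X$ be the set of transitions with positive probability.

An *environment* is any stationary law $Q$ of consecutive transitions from $\mathcal X$. It need not be Markov, so $s_t$ may be a partial observation or an aggregated state. Let $\nu_Q$ be the law of $x_0$. From $x_0,\dots,x_{n-1}$ we estimate

$$\theta(Q)=\mu^\top V_Q,\qquad V_Q(s)=\mathbb E_Q\Big[\sum_{t\ge0}\gamma^tr_t\,\Big|\,s_0=s\Big].$$

The vector $\mu$ is arbitrary, which covers single values, start distributions and value differences.

**Memory.** The *memory* of $Q$ is the conditional mutual information, in nats,

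$$I(Q)=I\big((x_t)_{t<0};\,(x_t)_{t\ge0}\mid s_0\big).$$

It vanishes exactly when $Q$ is Markov. The *Markov approximation* of $Q$ is the stationary Markov law with the same distribution of $x_0$.

**TD($\lambda$).** Let $\mathbf 1_s$ be the indicator vector of $s$, and let $z_t=\sum_{j=0}^t(\gamma\lambda)^j\mathbf 1_{s_{t-j}}$ be the eligibility trace. The batch estimate $\hat V_\lambda$, also called LSTD($\lambda$) (Boyan, 2002), solves

$$\sum_{t<n}z_t\big(r_t+\gamma\hat V_\lambda(s_{t+1})-\hat V_\lambda(s_t)\big)=0.\tag{1}$$

The system is strictly diagonally dominant once every state has been visited. Until then we set $\hat V_\lambda=0$. We write $\hat\theta_\lambda=\mu^\top\hat V_\lambda$. For $\lambda=1$ this is every-visit MC, with returns completed by bootstrapping at time $n$.

**Risk.** For a budget $\kappa\ge0$, the local asymptotic risk of an estimator $T=(T_n)$ is

$$\mathrm{Risk}_\kappa(T)=\lim_{L\to\infty}\lim_{\eta\to0}\limsup_{n\to\infty}\ \sup_\Pi\ \mathbb E_{Q\sim\Pi}\,\mathbb E_Q\min\big\{L,\ n(T_n-\theta(Q))^2\big\}.\tag{2}$$

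Here $\Pi$ ranges over finitely supported distributions on environments with $\|\nu_Q-\nu_P\|\le\eta$, subject to $\mathbb E_\Pi I(Q)\le\kappa/n$. Truncation at $L$ is the usual device of local minimax theory. We write $\mathrm{Risk}^\circ_\kappa$ when $\Pi$ must be a point mass, so that the budget is a hard constraint.

*Table 1: Quantities associated with the Markov law $P$.*

| Variable | Definition | Description |
|---|---|---|
| $\mathbf P,\ d,\ D$ | $D=\mathrm{diag}(d)$ | State transition matrix and stationary distribution |
| $\mathbf P^*$ | $D^{-1}\mathbf P^\top D$ | Time-reversed transition matrix |
| $g$ | $(\mathrm{Id}-\gamma\mathbf P^*)^{-1}D^{-1}\mu$ | Discounted occupancy from $\mu$, divided by $d$ |
| $\delta$ | $r_0+\gamma V_P(s_1)-V_P(s_0)$ | TD error at the true values |
| $\xi_0$ | $g(s_0)$ | Weight at lag $0$ |
| $\xi_j,\ j\ge1$ | $\gamma^j\big(g(s_{-j})-(\mathbf P^*g)(s_{-j+1})\big)$ | Weight at lag $j$ |
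| $\psi_j,\ c_j$ | $\psi_j=\xi_j\delta,\quad c_j=\mathbb E_P\psi_j^2$ | Component at lag $j$ and its variance |

We also write $\mathcal F_j=\sigma(x_{-j},\dots,x_{-1},s_0)$ for $0\le j\le\infty$. An additional subscript $t$ denotes a shift to time $t$.

## 3 Variance and Bias of TD(λ)

We begin by splitting the estimator into lags. Under $P$, the matrix of system (1), divided by $n$, converges to

$$M_\lambda=\sum_{j\ge0}(\gamma\lambda)^jD\mathbf P^j(\mathrm{Id}-\gamma\mathbf P)=D(\mathrm{Id}-\gamma\lambda\mathbf P)^{-1}(\mathrm{Id}-\gamma\mathbf P).$$

To first order, the estimation error is therefore the time average of $\mu^\top M_\lambda^{-1}z_t\delta_t$.

**Lemma 1.** *For the infinite trace $z=\sum_{j\ge0}(\gamma\lambda)^j\mathbf 1_{s_{-j}}$,*

$$\mu^\top M_\lambda^{-1}z=\sum_{j\ge0}\lambda^j\xi_j .$$

*Moreover, $\mathbb E_P[\xi_j\mid\mathcal F_{j-1},x_0]=0$ for $j\ge1$, and the $\psi_j$ are uncorrelated under $P$.*

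*Proof.* Since $\mu^\top(\mathrm{Id}-\gamma\mathbf P)^{-1}=g^\top D$, we have $\mu^\top M_\lambda^{-1}=(g-\gamma\lambda\mathbf P^*g)^\top$. Multiplying by $z$ and collecting powers of $\lambda$ gives the identity. By the Markov property, the law of $s_{-j}$ given $s_{-j+1}$ and all later transitions is $\mathbf P^*(s_{-j+1},\cdot)$. This gives the conditional mean. For $i<j$, the variable $\xi_i\delta^2$ is determined by $\mathcal F_{j-1}$ and $x_0$, so $\mathbb E_P\psi_i\psi_j=0$. ∎

Thus MC weights a TD error by $\sum_j\xi_j$. TD($\lambda$) uses the conditional expectation of that weight given the last $m$ transitions, averaged over a geometric $m$.

Memory splits over the same lags. Let $q_j$ be the conditional law of $x_0$ given $\mathcal F_j$ under $Q$, and put

$$I_j=\mathbb E_Q\,\mathrm{KL}(q_j\|q_{j-1}),\qquad K_m=\mathbb E_Q\,\mathrm{KL}(q_\infty\|q_m).$$

The next lemma is a conditional form of a standard identity for excess entropy (Crutchfield & Feldman, 2003).

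**Lemma 2.** $I(Q)=\sum_{m\ge0}K_m=\sum_{j\ge1}jI_j$. *In particular, $K_m\le I(Q)/(m+1)$.*

*Proof.* Apply the chain rule to $x_0,x_1,\dots$. By stationarity, the term for $x_m$ is $H(x_0\mid\mathcal F_m)-H(x_0\mid\mathcal F_\infty)=K_m$. Since $I_j=H(x_0\mid\mathcal F_{j-1})-H(x_0\mid\mathcal F_j)$, martingale convergence gives $K_m=\sum_{j>m}I_j$. Sum over $m$, and note that $K_m$ is nonincreasing. ∎

The two decompositions together give the limit law.

**Theorem 1.** *Suppose that $\nu_{Q_n}\to\nu_P$ and $nI(Q_n)\to\kappa<\infty$ along a sequence of sample sizes. Along a further subsequence, under $Q_n$ and as random continuous functions of $\lambda\in[0,1]$,*

$$\sqrt n\big(\hat\theta_\lambda-\theta(Q_n)\big)\ \Rightarrow\ \sum_{j\ge0}\lambda^j\sqrt{c_j}\,Z_j-\sum_{j\ge1}(1-\lambda^j)b_j .$$

*The $Z_j$ are independent standard normals. The constants $b_j$ vanish when $c_j=0$ and satisfy $\sum_{j\ge1}jb_j^2/c_j\le2\kappa$.*

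See Appendix A.1 for a proof. No mixing condition is imposed on $Q_n$.

For a Markov environment, the asymptotic variance is $\sum_jc_j\lambda^{2j}$. It is nondecreasing and convex in $\lambda$, and runs from $c_0$ for TD(0) to $\sum_jc_j$ for MC.

**Corollary 1.** *Let $\omega$ be a probability measure on $[0,1]$ with moments $\ell_j=\int\lambda^j\,d\omega$, and let $\hat\theta_\omega=\int\hat\theta_\lambda\,d\omega$. Then*

$$\mathrm{Risk}_\kappa(\hat\theta_\omega)=\mathrm{Risk}^\circ_\kappa(\hat\theta_\omega)=c_0+\sum_{j\ge1}c_j\Big(\ell_j^2+\frac{2\kappa}{j}(1-\ell_j)^2\Big).\tag{3}$$

See Appendix A.2 for a proof.

## 4 The Optimal Amount of Bootstrapping

The $j$th term of (3) is smallest at $\ell_j=2\kappa/(2\kappa+j)$. These numbers are the moments of the $\mathrm{Beta}(2\kappa,1)$ distribution, so one average minimizes all terms at once. Our main result is that no estimator does better. Define

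$$R(\kappa)=c_0+\sum_{j\ge1}\frac{2\kappa}{2\kappa+j}\,c_j,\qquad R(\infty)=\sum_{j\ge0}c_j .$$

**Theorem 2.** *For every $P$, $\gamma$, $\mu$ and $\kappa\ge0$,*

$$\min_T\mathrm{Risk}_\kappa(T)=R(\kappa),\qquad\quad \tfrac45R(\kappa)\le\inf_T\mathrm{Risk}^\circ_\kappa(T)\le R(\kappa).$$

*The minimum is attained by $\hat\theta_\omega$ with $\omega=\mathrm{Beta}(2\kappa,1)$, or by TD(0) if $\kappa=0$.*

A single value of $\lambda$ loses very little.

**Theorem 3.** *Let $\lambda=\exp(-1/(4\kappa))$, with $\lambda=0$ if $\kappa=0$. For every $P$, $\gamma$ and $\mu$,*

$$\mathrm{Risk}_\kappa(\hat\theta_\lambda)\le1.1\,R(\kappa).$$

*The same bound holds for online TD($\lambda$),*

$$V_{t+1}=V_t+\alpha z_t\big(r_t+\gamma V_t(s_{t+1})-V_t(s_t)\big),\qquad V_0=0,\quad\alpha=n^{-2/3},$$

*with the iterates averaged over $n^{3/4}\le t<n$.*

See Appendices A.3 and A.4 for proofs. Under the hard constraint, TD($\lambda$) is thus within a factor of $1.375$ of the best estimator.

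With budget $I=\kappa/n$, the prescribed trace length $1/\log(1/\lambda)$ is $4nI$. It does not involve the rewards, the discount factor or $\mu$, so one run is nearly optimal for all values and value differences simultaneously.

**When does bootstrapping stop paying?** Let $\bar\jmath=\sum_jjc_j/\sum_jc_j$ be the mean lag of the MC variance. Jensen's inequality gives $R(\kappa)\ge R(\infty)\cdot2\kappa/(2\kappa+\bar\jmath)$. Once $2nI>\bar\jmath$, no estimator halves the risk of MC.

**Why geometric weights?** A mixture of $k$-step returns is specified by weights $1=h_0\ge h_1\ge\dots\ge0$. Its estimate solves (1) with the trace $z_t=\sum_{i\le t}\gamma^ih_i\mathbf 1_{s_{t-i}}$. For example, $k$-step TD has $h_i=\mathbb I(i<k)$.

**Theorem 4.** *Suppose that $h$ is not of the form $h_i=\lambda^i$. For every $\gamma\in(0,1)$ there is a Markov environment in which the ratio of its asymptotic variance to that of MC is unbounded over $\mu$. The ratio also exceeds $1$ for some probability vector $\mu$.*

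See Appendix A.5 for a proof. Since $R(\kappa)\le R(\infty)$, no other fixed mixture of returns is within any constant factor of the minimax risk in all problems. In particular, it matters that Theorem 2 averages the *estimates* and not the returns.

**A remark on unknown memory.** The budget can be dispensed with, at a price that is logarithmic in the variance ratio.

**Theorem 5.** *There are a universal constant $C$ and an estimator $T$, depending on neither $\kappa$ nor $P$, such that whenever $c_0>0$,*

$$\mathrm{Risk}^\circ_\kappa(T)\le C\,R(\kappa)\Big(1+\log\frac{R(\kappa)}{c_0}\Big)\qquad\text{for all }\kappa\ge0.$$

The estimator is a version of the method of Lepski (1990). It starts from TD(0) and clips the estimate to intervals around TD($\lambda$) for increasing $\lambda$. See Appendix A.6.

## 5 Control Variates and a Known Policy

So far nothing was assumed about how actions are chosen. Now suppose that $\pi$ is known, and restrict (2) to environments with

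$$Q(a_0=a\mid\mathcal F_\infty)=\pi(a\mid s_0).\tag{4}$$

Following Pan & Schölkopf (2024), write $\delta=A(s_0,a_0)+B$. Here $A=\mathbb E_P[\delta\mid s_0,a_0]$ is the advantage function, and $B$ is the part of the TD error caused by the environment. Put $c_j^B=\mathbb E_P[\xi_j^2B^2]$.

Let $\hat q(s,a)$ be the average of $r_t+\gamma\hat V_0(s_{t+1})$ over the visits to $(s,a)$, or $0$ if there are none. Set

$$\hat A(s,a)=\hat q(s,a)-\sum_{a'}\pi(a'\mid s)\hat q(s,a').$$

This is one-step Direct Advantage Estimation (DAE; Pan et al., 2022). We define DAE($\lambda$) by solving (1), on the same data, with $r_t-\hat A(s_t,a_t)$ in place of $r_t$.

**Theorem 6.** *Under (4), Theorems 1, 2 and 5, Corollary 1 and the batch part of Theorem 3 hold with DAE($\lambda$) in place of TD($\lambda$) and $c_j^B$ in place of $c_j$.*

See Appendix A.7 for a proof. Since $c_j=c_j^B+\mathbb E_P[\xi_j^2A^2]$, knowing the policy removes exactly the action noise at every lag. The prescribed $\lambda$ is unchanged. The lower bound covers all estimators, so no further control variate can lower the minimax risk.

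## 6 Illustration

We evaluate the coefficients in three environments.

**The Sticky Chain Case.** Pan & Schölkopf (2026) use a cycle of 8 states. The agent stays in place with probability $p_s$, and its action determines a reward $\pm1/4$ that is masked with probability $p_r$. For $j\ge1$,

$$c_j=\gamma^{2j}\cdot\frac{1-p_r}{16}\cdot p_s(1-p_s)\cdot\frac18\sum_s\big(g(s)-g(s-1)\big)^2,$$

and $c_j^B=p_rc_j$ for all $j$. If $p_s=0$, all values of $\lambda$ have the same risk, and sticky transitions are what make bootstrapping useful. This matches their observations in the phased setting.

**The Independent States Case.** Let the states be independent and uniform on $S$ points, with independent rewards $\pm1$ and $\mu=\mathbf 1_s$. Then $c_0=S-1+(1-\gamma)^{-2}$ and $c_j=(S-1)\gamma^{2j}$. For large $S$ and no memory, TD(0) beats MC by a factor close to $1/(1-\gamma^2)$. No estimator gains more than a factor of $2$ once $2nI\ge\gamma^2/(1-\gamma^2)$.

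**The Two Time Scales Case.** Intermediate $\lambda$ can beat both endpoints by an unbounded factor. From a hub $o$, pass through layers $N,N-1,\dots,1$ and return to $o$. Each layer has two states and is entered uniformly at random. Rewards are independent signs at $o$ and zero elsewhere.

Let $2\kappa=k\ge2$ be an integer. Choose $\mu$ so that $g=\pm\gamma^{-1}$ on layer $1$, $g=\pm\sqrt k\,\gamma^{-k^2}$ on layer $k^2$, and $g=0$ elsewhere. In units of $d(o)$, we get $c_1=1$ and $c_{k^2}=k$, and the sum of the other coefficients vanishes as $N\to\infty$. By (3), TD(0) and MC both have limiting risk $k+1$. The risk of TD($\lambda$) stays below $2.2$.

## 7 Related Work

For Markov environments, Grünewälder & Obermayer (2011) and Cheikhi & Russo (2023) compared batch TD(0) with MC. The latter explain the gain by trajectory pooling and note that it becomes a bias when the Markov property fails. Kallus & Uehara (2020) derived separate efficiency bounds for Markov and non-Markov models, whose weights are related by conditioning. These results correspond to the endpoints $R(0)$ and $R(\infty)$. Singh & Dayan (1998), Kearns & Singh (2000) and Pan & Schölkopf (2026) studied multi-step methods in Markov environments.

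Tsitsiklis & Van Roy (1997) bounded the approximation error of linear TD($\lambda$). Mou et al. (2021) and Duan & Wainwright (2022) gave finite-sample bounds that inform the choice of $\lambda$ or of the look-ahead, together with lower bounds up to constants. They take the Markov state as observed, and any misspecification lies in the function class. For partially observed tasks, Loch & Singh (1998) showed empirically that traces help, and Allen et al. (2024) used the dependence of TD($\lambda$) on $\lambda$ to detect hidden state.

Konidaris et al. (2011) derived the $\lambda$-return from a model with independent $k$-step returns, which they argued is unrealistic. Daley et al. (2024) compared the variances of individual targets under a model with uniformly correlated TD errors. We know of no earlier minimax characterization of TD($\lambda$) under violations of the Markov property.

Our statistical framework comes from minimax estimation of linear functionals (Donoho, 1994) and from local misspecification in econometrics (Armstrong & Kolesár, 2021; Bonhomme & Weidner, 2022). Shrinking an influence function and finding a hardest subfamily are ideas from that literature. What is new here is that eligibility traces perform the optimal shrinkage when misspecification is measured by memory.

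## 8 Discussion

We identified the optimal tradeoff between the variance that bootstrapping removes and the bias it incurs from imperfect states. TD($\lambda$) nearly achieves it, no other fixed mixture of returns does, and advantage-based control variates capture the full benefit of a known policy.

The results have four limitations. (1) They are asymptotic and local, with a fixed finite state set and memory of order $1/n$. (2) They cover on-policy evaluation with tabular or aggregated states, and not general function approximation. (3) The constant is exact for an average budget, but known only within a factor of $1.25$ for a hard one. (4) We do not prove that the logarithm in Theorem 5 is necessary.

# Supplementary Materials

## A Proofs

### A.1 Proof of Theorem 1

Write $Q=Q_n$, and let $P_n$ be its Markov approximation. In this proof $d,g,\delta,\xi_j,\psi_j,M_\lambda$ are computed for $P_n$, while $c_j$ refers to $P$. They converge to their counterparts for $P$, and $|\xi_j|\le C\gamma^j$. Constants $C$ do not depend on $n$, $j$, $m$ or $\lambda$.

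**Step 1: Laws of large numbers.** By the chain rule, the KL divergence between the laws of $m$ consecutive transitions under $Q$ and $P_n$ is $\sum_{t<m}(K_0-K_t)\le mI(Q)$. Hence every finite-dimensional marginal of $Q$ converges to that of $P$. Taking $m=n$, data processing gives, for every event $E$ determined by the data,

$$Q(E)\le\frac{nI(Q)+\log2}{\log(1/P_n(E))}.\tag{5}$$

So convergence in $P_n$-probability implies convergence in $Q$-probability.

Under $P_n$, the empirical frequency of any fixed finite path has variance $O(1/n)$. Indeed, paths of a fixed length form an irreducible finite chain, and the solution of its Poisson equation is continuous in the kernel. These frequencies therefore converge in $Q$-probability to their $P$-probabilities. Since traces have geometric tails, the matrix

$$\hat M_\lambda=\frac1n\sum_{t<n}z_t(\mathbf 1_{s_t}-\gamma\mathbf 1_{s_{t+1}})^\top$$

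satisfies $\sup_\lambda\|\hat M_\lambda-M_\lambda\|\to0$ in $Q$-probability.

**Step 2: The target.** Let $e_m=\mathbb E_Q[\delta\mid\mathcal F_m]$. Then $e_0=0$, because $q_0$ is the kernel of $P_n$. Pinsker's inequality and Lemma 2 give

$$n\,\mathbb E_Qe_m^2\le C\quad(m\le\infty),\qquad n\,\mathbb E_Q(e_\infty-e_m)^2\le\frac C{m+1}.\tag{6}$$

Put $b_{j,n}=\sqrt n\,\mathbb E_Q\psi_j=\sqrt n\,\mathbb E_Q[\xi_je_j]$. Then $b_{0,n}=0$ and $|b_{j,n}|\le C\gamma^j$. Pass to a subsequence along which $b_{j,n}\to b_j$ and $nI_j$ converges, for every $j$.

The TD errors telescope: $\sum_t\gamma^tr_t=V_{P_n}(s_0)+\sum_t\gamma^t\delta_t$. By stationarity, and then Lemma 1 with $\lambda=1$ and $M_1=D$,

$$\theta(Q)-\theta(P_n)=\sum_{t\ge0}\gamma^t\,\mathbb E_Q\Big[\frac{\mu(s_{-t})}{d(s_{-t})}\,\delta\Big]=n^{-1/2}\sum_{j\ge1}b_{j,n}.\tag{7}$$

**Step 3: The constraint on $b$.** For $j\ge1$,

$$\mathbb E_Q\psi_j=\mathbb E_Q[\xi_j(e_j-e_{j-1})]+\mathbb E_Q\big[\mathbb E_Q[\xi_j\mid\mathcal F_{j-1}]\,e_{j-1}\big].$$

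Every finite path from $\mathcal X$ has positive $P$-probability. By Step 1 and Lemma 1, $\mathbb E_Q[\xi_j\mid\mathcal F_{j-1}]\to0$ uniformly. The second term is thus $o(n^{-1/2})$ by (6).

For each of the finitely many histories of length $j$, both $q_j$ and $q_{j-1}$ converge to $p(\cdot\mid s_0)$, which is positive on the allowed transitions. Hence $\chi^2(q_j\|q_{j-1})=(2+o(1))\,\mathrm{KL}(q_j\|q_{j-1})$. Let $\sigma^2(s)$ be the conditional variance of the TD error of $P$ at $s$. Cauchy–Schwarz gives

$$(e_j-e_{j-1})^2\le\mathrm{Var}_{q_{j-1}}(\delta)\,\chi^2(q_j\|q_{j-1})\le\big(2\sigma^2(s_0)+o(1)\big)\mathrm{KL}(q_j\|q_{j-1}).$$

A second application bounds the square of the first term by $(2c_j+o(1))I_j$. Therefore $b_j^2\le2c_j\lim nI_j$. Lemma 2 and Fatou's lemma yield $\sum_jjb_j^2/c_j\le2\kappa$.

**Step 4: Fluctuations.** Write

$$S_j:=\frac1{\sqrt n}\sum_{t<n}\psi_{j,t}=\frac1{\sqrt n}\sum_{t<n}\xi_{j,t}(\delta_t-e_{\infty,t})+\frac1n\sum_{t<n}\xi_{j,t}\sqrt n\,e_{\infty,t}.$$

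The first sum is a martingale with bounded increments. By Pinsker's inequality, $\mathrm{Var}_Q(\delta\mid\mathcal F_\infty)-\sigma^2(s_0)\to0$ in $L^1$. By Step 1 and Lemma 1, the predictable covariation for indices $i,j$ converges to $c_j\mathbb I(i=j)$. The martingale central limit theorem gives joint convergence of these terms to $\sqrt{c_j}Z_j$.

In the second sum, replace $e_\infty$ by $e_m$ with $m\ge j$. By (6), this costs at most $C/\sqrt{m+1}$ in $L^1$. The function $\xi_j\sqrt n\,e_m$ has $Q$-mean $b_{j,n}$. For fixed $m$ it is bounded uniformly in $n$, by (6) and because each history of length $m$ has probability bounded below. Empirical frequencies and $Q$-probabilities of these histories have the same limits, so its time average tends to $b_j$.

Letting $m\to\infty$ shows that $S_j\Rightarrow\sqrt{c_j}Z_j+b_j$, jointly for any finite set of indices. The same decomposition gives $\mathbb E_Q|S_j|\le C\gamma^j$. It also shows that $\sup_\lambda\|n^{-1/2}\sum_tz_t\delta_t\|$ is bounded in $L^1$.

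**Step 5: Conclusion.** By (1), with probability tending to one,

$$\hat V_\lambda-V_{P_n}=\hat M_\lambda^{-1}\,\frac1n\sum_{t<n}z_t\delta_t.$$

Finite and infinite traces differ by $O(\gamma^t)$. Step 1 and Lemma 1 then give, uniformly in $\lambda$,

$$\sqrt n\big(\hat\theta_\lambda-\theta(P_n)\big)=\sum_{j\ge0}\lambda^jS_j+o_Q(1).$$

Subtract $\sqrt n$ times (7). The geometric bounds on $\mathbb E_Q|S_j|$ and $|b_{j,n}|$ control the tails uniformly in $\lambda$, so Step 4 gives the claim. ∎

### A.2 Proof of Corollary 1

We first construct the environments used in both lower bounds. All quantities now refer to $P$. Fix $J\ge1$ and reals $\beta_1,\dots,\beta_J$, with $\beta_j=0$ for $j>J$. With sums over $j\ge1$, put

$$\varphi=\sum\beta_j\psi_j,\qquad F=\sum\beta_j^2c_j,\qquad G=\sum\beta_jc_j,\qquad U=\sum j\beta_j^2c_j .$$

For $u,w\in\mathbb R$, let $\zeta=u\psi_0+w\varphi$. Let $Q=Q_n^{u,w}$ be the stationary law with

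$$Q(x_0\mid\mathcal F_\infty)=p(x_0\mid s_0)\,(1+\zeta/\sqrt n).\tag{8}$$

Since $\zeta$ is bounded and $\mathbb E_P[\zeta\mid\mathcal F_\infty]=0$, this is a valid kernel for large $n$. It defines an irreducible chain on paths of length $J$, whose stationary law converges to that of $P$.

**Lemma 3.** *For fixed $u$ and $w$:*

*(a) $\limsup_n nI(Q)\le w^2U/2$, and $I(Q)=0$ if $w=0$.*

*(b) $\sqrt n(\theta(Q)-\theta(P))\to uc_0+wG$.*

*(c) Under $P$, the likelihood ratios of $x_{-J},\dots,x_{n-1}$ converge in distribution, jointly over finitely many pairs $(u,w)$, to*

$$\exp\big(uY_0-u^2c_0/2+wY-w^2F/2\big),$$

*where $Y_0\sim N(0,c_0)$ and $Y\sim N(0,F)$ are independent.*

*(d) If $u=0$, the constants in Theorem 1 are $b_j=w\beta_jc_j$.*

*Proof.* (a) Among $\mathcal F_m$-measurable kernels, $q_m$ minimizes $\mathbb E_Q\mathrm{KL}(q_\infty\|\cdot)$. Compare it with the kernel (8) with $\varphi$ truncated at lag $m$. A second-order expansion and Lemma 1 give

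$$nK_m\le\frac{w^2}2\sum_{j>m}\beta_j^2c_j+o(1).$$

Also $K_m=0$ for $m\ge J$. Sum over $m$ using Lemma 2. If $w=0$, the kernel (8) is Markov.

(b) The first equality in (7) holds with $P$ in place of $P_n$, with the TD error of $P$ and the state marginal of $Q$. By (8), $\sqrt n\,\mathbb E_Q[\delta\mid\mathcal F_\infty]=\mathbb E_P[\delta\zeta\mid\mathcal F_\infty]$. Dominated convergence gives the limit $\mathbb E_P[\zeta\sum_j\psi_j]=uc_0+wG$.

(c) The likelihood ratio of the first $J$ transitions tends to $1$. The remaining log-ratio is

$$\sum_{t<n}\log(1+\zeta_t/\sqrt n)=n^{-1/2}\sum_{t<n}\zeta_t-\tfrac12\mathbb E_P\zeta^2+o_P(1).$$

Apply the martingale central limit theorem and Lemma 1.

(d) For $j\ge1$ we have $\mathbb E_Q[\xi_j\mid s_0]\to0$. Hence $\sqrt n(q_0-p)\to0$ and $\sqrt n(q_\infty-q_0)\to wp\varphi$. In Appendix A.1, $e_\infty$ is the integral of the TD error against $q_\infty-q_0$. So $b_{j,n}\to w\,\mathbb E_P[\psi_j\varphi]=w\beta_jc_j$. ∎

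We now prove the corollary. Let $v=\sum_{j\ge0}c_j\ell_j^2$ and $\Lambda=\sum_{j\ge1}c_j(1-\ell_j)^2/j$. In Theorem 1, the limit for $\hat\theta_\omega$ is normal with variance $v$. By Cauchy–Schwarz, its squared mean is

$$\Big(\sum_{j\ge1}(1-\ell_j)b_j\Big)^2\le2\Lambda\lim nI(Q_n).$$

Fix $L$ and $K$. Uniformly over $Q$ with $nI(Q)\le K$, the expected truncated loss is at most $v+2\Lambda\,nI(Q)+o(1)$, as $n\to\infty$ and then $\eta\to0$. Otherwise a sequence of violating environments would contradict Theorem 1. Environments with $nI(Q)>K$ have $\Pi$-mass at most $\kappa/K$, so they contribute at most $L\kappa/K$. Averaging over $\Pi$ and letting $K\to\infty$ gives $\mathrm{Risk}_\kappa\le v+2\kappa\Lambda$.

Conversely, $Q=P$ gives $\mathrm{Risk}^\circ_\kappa\ge v$. If $\kappa\Lambda>0$, take $u=0$, $w=1$ and $\beta_j\propto(1-\ell_j)/j$ for $j\le J$, scaled so that $U<2\kappa$. By (a), these environments eventually satisfy the hard constraint. By (d), the squared bias is $U\sum_{j\le J}c_j(1-\ell_j)^2/j$. Let $U\uparrow2\kappa$ and $J\to\infty$. ∎

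### A.3 Proof of Theorem 2

The upper bounds follow by inserting $\ell_j=2\kappa/(2\kappa+j)$ into (3).

For the lower bounds, fix $J$. Take $\beta_j=\tau/(2\kappa+j)$ for $j\le J$, with $\tau$ chosen so that $U=2\kappa$. If $\kappa=0$ or $c_1=\dots=c_J=0$, set $w=0$ below and omit the terms involving it. Otherwise,

$$1+F=\frac U{2\kappa}+F=\frac{\tau G}{2\kappa},\qquad\text{so}\qquad\frac{G^2}{1+F}=\sum_{j=1}^J\frac{2\kappa\,c_j}{2\kappa+j}.\tag{9}$$

**Reduction to a Gaussian problem.** Give $u$ and $w$ independent, finitely supported priors with $\mathbb Ew^2<1$. By Lemma 3(a), the law of $Q_n^{u,w}$ is admissible in (2) for large $n$. If $|w|<1$ surely, every environment in its support eventually satisfies the hard constraint as well.

We may reveal $x_{-J},\dots,x_{-1}$ to the estimator. The rescaled targets $\vartheta_n^{u,w}=\sqrt n(\theta(Q_n^{u,w})-\theta(P))$ lie in a bounded interval. For large $L$, the truncated loss is at least the squared loss of the estimate clipped to that interval. Writing $\mathcal L_n^{u,w}$ for the likelihood ratio, the average loss of any estimator is thus at least

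$$\mathbb E_P\Big[\min_{y\in\mathbb R}\ \mathbb E_{u,w}\big[\mathcal L_n^{u,w}\,(y-\vartheta_n^{u,w})^2\big]\Big].$$

The integrand is a nonnegative continuous function of finitely many likelihood ratios and targets. By Lemma 3(b), Lemma 3(c) and Fatou's lemma, the lower limit of this expectation is at least the Bayes risk for estimating $uc_0+wG$ from independent observations $N(u,1/c_0)$ and $N(w,1/F)$. That Bayes risk equals

$$c_0^2\,\mathrm{mmse}(u)+G^2\,\mathrm{mmse}(w),$$

where mmse is the expected posterior variance. The first term is $0$ if $c_0=0$.

**Choice of priors.** In a Gaussian location model, mmse is lower semicontinuous under weak convergence of the prior. Indeed, the marginal density times the posterior variance converges pointwise, and Fatou's lemma applies.

Approximating wide Gaussian priors for $u$ makes the first term tend to $c_0$. Approximating $N(0,1)$ for $w$ makes the second at least $G^2/(1+F)$ in the limit. By (9), letting $J\to\infty$ gives $\mathrm{Risk}_\kappa(T)\ge R(\kappa)$.

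For the hard constraint we use the following result of Donoho et al. (1990). The minimax squared error for estimating $w\in[-1,1]$ from one observation $N(w,\sigma^2)$ is at least $\frac45\cdot\sigma^2/(1+\sigma^2)$. This minimax risk is the Bayes risk of a least favorable prior on $[-1,1]$, which we approximate by finitely supported priors on $(-1,1)$. With $\sigma^2=1/F$, we obtain $\mathrm{Risk}^\circ_\kappa(T)\ge c_0+\frac45G^2/(1+F)$. Let $J\to\infty$. ∎

### A.4 Proof of Theorem 3

**Batch estimate.** The case $\kappa=0$ is immediate from (3). Otherwise put $x=j/(2\kappa)$ and $f(x)=(1+x)e^{-x/2}$. The ratio of the $j$th term of (3) to the $j$th term of $R(\kappa)$ is

$$(1+x)\Big(e^{-x}+\frac{(1-e^{-x/2})^2}{x}\Big)=1+\frac{(1-f(x))^2}{x}.$$

It suffices to show that $(1-f(x))^2\le x/10$. We have $f(0)=1$ and $f'\le1/2$, and $f$ increases on $[0,1]$ and decreases afterwards. For $x\le0.4$, use $0\le f-1\le x/2$. For $x\ge10$, use $0\le f\le1$. In between, monotonicity gives the following bounds, each at most a tenth of the left endpoint.

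| Interval | [0.4, 0.5] | [0.5, 2.5] | [2.5, 4.5] | [4.5, 6] | [6, 7] | [7, 8] | [8, 9] | [9, 10] |
|---|---|---|---|---|---|---|---|---|
| Bound on $(1-f)^2$ | 0.029 | 0.046 | 0.177 | 0.425 | 0.576 | 0.698 | 0.791 | 0.858 |

**Online estimate.** Use the notation of Appendix A.1 and write $M=M_\lambda$. By (5), it suffices to show that the online and batch estimates differ by $o(n^{-1/2})$ in $P_n$-probability. The proof of Corollary 1 then applies unchanged. We follow the averaging argument of Polyak & Juditsky (1992).

Let $\mathcal G_t=\sigma(x_i:i<t)$. Let $f_t$ be a bounded function of $s_{t-j},\dots,s_{t+1}$ with mean zero under $P_n$. Let $\chi$ solve the Poisson equation $(\chi-\mathbf P\chi)(s)=\mathbb E[f_j\mid s_0=s]$, and put

$$\Gamma_t=\sum_{i<j}\mathbb E[f_{t+i}\mid\mathcal G_t]+\chi(s_t).$$

Then $f_t-\Gamma_t+\Gamma_{t+1}$ is a martingale difference, and $|\Gamma_t|\le C(1+j)$. Summing over lags with weights $(\gamma\lambda)^j$ gives, for the infinite trace,

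$$z_t(\mathbf 1_{s_t}-\gamma\mathbf 1_{s_{t+1}})^\top=M+N_t+\Gamma_t-\Gamma_{t+1}.$$

Here $N_t$ is a bounded matrix martingale difference, and $\Gamma_t$ is now a bounded $\mathcal G_t$-measurable matrix.

Let $\Delta_t=V_t-V_{P_n}$ and $y_t=(\mathrm{Id}-\alpha\Gamma_t)\Delta_t$. At time $\lceil\log^2n\rceil$ the iterate is $O(1)$. From then on, finite and infinite traces differ by $O(\alpha)$. Since $\Delta_{t+1}-\Delta_t=O(\alpha(1+\|\Delta_t\|))$, the update becomes

$$y_{t+1}=(\mathrm{Id}-\alpha M)y_t+\alpha(z_t\delta_t-N_t\Delta_t)+O\big(\alpha^2(1+\|y_t\|)\big).\tag{10}$$

The matrix $\mathrm{Id}-D^{-1}M=\gamma(1-\lambda)\mathbf P(\mathrm{Id}-\gamma\lambda\mathbf P)^{-1}$ has norm at most $\gamma$ in $L^2(d)$. So $y^\top My\ge c\|y\|^2$ with $c>0$ independent of $n$. For large $n$, it follows that

$$\mathbb E\|y_{t+1}\|^2\le(1-c\alpha)\,\mathbb E\|y_t\|^2+C\alpha^2.$$

Hence $\mathbb E\|y_t\|^2=O(\alpha)$ for $t\ge n^{3/4}$. Averaging (10) over these times gives

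$$M\bar\Delta=\overline{z\delta}+O_{P_n}\Big(\sqrt{\alpha/n}+\alpha+\frac1{n\sqrt\alpha}\Big)=\frac1n\sum_{t<n}z_t\delta_t+o_{P_n}(n^{-1/2}).$$

This is also the expansion of the batch estimate. ∎

### A.5 Proof of Theorem 4

Let $H(z)=\sum_ih_iz^i$. The function $(1-z)H(z)=1-\sum_{k\ge1}(h_{k-1}-h_k)z^k$ has no zero in the open unit disk. Hence

$$\Phi(z)=\frac{H(z)-1}{zH(z)}=\sum_{i\ge0}\phi_iz^i$$

is analytic there. If $\Phi\equiv\lambda$, then $H(z)=1/(1-\lambda z)$, which is excluded. So $\phi_m\ne0$ for some $m\ge1$.

The limiting matrix of (1) is now $DH(\gamma\mathbf P)(\mathrm{Id}-\gamma\mathbf P)$. As in Lemma 1 and Step 5, the asymptotic variance under $P$ is $\mathbb E_P[W^2\delta^2]$, where

$$W=\sum_{i\ge0}\gamma^ih_if(s_{-i}),\qquad f=H(\gamma\mathbf P^*)^{-1}g.$$

Conditioning gives

$$\mathbb E[W\mid s_0]=g(s_0),\qquad\mathbb E[W\mid s_0,s_{-1}]=f(s_0)+\gamma\big(\Phi(\gamma\mathbf P^*)g\big)(s_{-1}).\tag{11}$$

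Take two cycles through a hub, $o\to y_{m+1}\to\dots\to y_1\to o$ and $o\to y'_{m+1}\to\dots\to y'_1\to o$, each entered with probability $1/2$. Rewards are independent signs at $o$ and zero elsewhere, so $\delta^2=\mathbb I(s_0=o)$. For $\tau>0$, choose $\mu=D(\mathrm{Id}-\gamma\mathbf P^*)g$ with $g=\mathbf 1_{y_{m+1}}+\tau$.

The only random step of the reversed chain leads from $o$ to $y_1$ or $y'_1$, and $g$ equals $\tau$ at both. So $\xi_j=0$ for all $j\ge1$, and the variance of MC is $d(o)\tau^2$.

On the other hand, $(\mathbf P^{*i}g)(y_1)-(\mathbf P^{*i}g)(y'_1)=\mathbb I(i=m)$, because the two reversed paths reach $o$ at the same time. By (11),

$$\mathbb E_P[W^2\delta^2]\ge d(o)\Big(\tau^2+\tfrac14\gamma^{2m+2}\phi_m^2\Big).$$

The ratio diverges as $\tau\to0$. For $\tau\ge\gamma/(1-\gamma)$, the vector $\mu$ is nonnegative and can be normalized, and the ratio still exceeds $1$. ∎

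### A.6 Proof of Theorem 5

First suppose that the $c_j$ are known. Put $\kappa_0=0$. For $i\ge1$, let $\kappa_i$ solve $R(\kappa_i)=2^ic_0$, with $\kappa_i=\infty$ if $2^ic_0\ge R(\infty)$. Set

$$\lambda_i=e^{-1/(4\kappa_i)},\qquad\sigma_i^2=1.1\cdot2^ic_0,\qquad\rho_i=(1+2\sqrt i)\,\sigma_i .$$

Start from $\hat\theta_0$. For $i=1,2,\dots$, project the current estimate onto the interval $\hat\theta_{\lambda_i}\pm\rho_i/\sqrt n$. Once $\lambda_i=1$ the intervals are nested and increasing, so the procedure stabilizes.

As in Appendix A.2, it suffices to bound the second moment of each subsequential limit with $nI(Q_n)\le\kappa$. Let $Y_i$ be the Gaussian limit in Theorem 1 at $\lambda_i$, and let $k$ be the first index with $\kappa_k\ge\kappa$. For $i\ge k$ we have $\mathbb EY_i^2\le\sigma_i^2$, by Theorem 3 if $\kappa_i<\infty$ and by Theorem 1 otherwise.

After step $k$, the rescaled error is at most $|Y_k|+\rho_k$. Projections are nonexpansive, so each later step adds at most the distance from the target to its interval. The final error is therefore at most

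$$|Y_k|+\rho_k+\sum_{i>k}(|Y_i|-\rho_i)_+ .$$

For a standard normal $Z$ we have $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}$. So the $i$th summand has $L^2$ norm at most $\sigma_ie^{-i}$, and these norms sum to at most $2\sigma_0$. The second moment is thus at most $(4+2\sqrt k)^2\sigma_k^2$. By minimality of $k$, we have $2^kc_0\le2R(\kappa)$, which gives the bound.

Finally, compute the $c_j$ from the empirical transition frequencies. They are continuous in the kernel and are $O(\gamma^{2j})$, so Step 1 of Appendix A.1 gives consistency in $\ell^1$. If $R$ is strictly increasing, the estimated $\lambda_i$ converge to $\lambda_i$. Otherwise $c_j=0$ for all $j\ge1$, and the limit in Theorem 1 does not depend on $\lambda$. With probability tending to one, only a bounded number of projections have any effect. Convergence in Theorem 1 is uniform in $\lambda$ and projections are continuous, so the limit law is unchanged. ∎

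### A.7 Proof of Theorem 6

Under (4), the Markov approximation $P_n$ also has policy $\pi$. Its advantage function $A_n$ is $\pi$-centered, so $\mathbb E_Q[A_n(s_0,a_0)\mid\mathcal F_\infty]=0$. Hence (7) remains true with $B=\delta-A_n$ in place of $\delta$.

Apart from (7), Lemma 1 and Steps 1–4 use only that $\delta$ is a function of $x_0$, is continuous in the kernel, and has mean zero given $s_0$. The variable $B$ has these properties.

In Step 5, the sum $\sum_tz_t\delta_t$ becomes

$$\sum_tz_tB_t+\sum_{s,a}(A_n-\hat A)(s,a)\sum_tz_t\,\mathbb I(s_t=s)\big(\mathbb I(a_t=a)-\pi(a\mid s)\big),$$

because $A_n-\hat A$ is $\pi$-centered. By (4), each inner sum is a geometrically weighted sum of martingales with bounded increments. It is therefore $O_Q(\sqrt n)$, uniformly in $\lambda$. By Step 1, $\hat A-A_n\to0$ in probability. The second term is thus $o_Q(\sqrt n)$, which proves Theorem 1 for DAE($\lambda$).

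For the lower bounds, use $\psi_j=\xi_jB$ in (8). Since $\mathbb E_P[B\mid\mathcal F_\infty,a_0]=0$, these environments satisfy (4), and Lemma 3 holds with $c_j^B$. The remaining claims were derived from Theorem 1, Lemma 3 and the continuity of the coefficients, so they follow as before. ∎
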